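# How Many Inputs Separate the Geometric Median from the Safe Area?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Byzantine collaborative learning, $n$ nodes, up to $t$ of them faulty, aggregate vectors in $\mathbb R^d$. The safe area consists of the aggregates that are certain to lie in the convex hull of the non-faulty vectors. The geometric median can be far outside it. We ask how much of the input must be discarded to bring the geometric median to the safe area. For every $n>(d+1)t$ the answer is $(d-1)t$, up to one vector. Some weighted geometric median that discards this much weight lies in the safe area, and the unweighted subset medians come within a bounded multiple of their covering radius. Below the threshold, all these medians can stay arbitrarily far away. As a consequence, convex validity is compatible with approximating the geometric median in the plane, where the optimal ratio is $2+O(t^2/n^2)$ for $t\ge2$. For $d\ge3$ and $t\ge2$ the two are incompatible, however large $n$ is.

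## 1 Introduction

Peers that train a model together must agree on an aggregate of their gradients, even if some of them are Byzantine. The aggregate should be *valid*, ideally by lying in the convex hull of the non-faulty vectors. It should also be *close* to the aggregate that the non-faulty peers would have computed alone. Convex validity forces the output into a polytope called the safe area [5]. For the mean the two demands are compatible, and the best approximation ratio under convex validity is $2d$ [2, 3].

Cambus, Melnyk, Milentijević and Schmid [1] studied the geometric median. They discard $t$ inputs in all possible ways, compute the resulting medians, and measure error in units of the covering radius of these medians. They obtain ratio $2\sqrt d$ under the weaker box validity. They also give an instance on which the safe area has unbounded ratio. That instance has the smallest possible number of nodes, $n=(d+1)t+1$, and needs $d\ge4$, or $d=3$ and $t\ge2$.

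So discarding $t$ inputs does not always bring the median near the safe area. We ask how many inputs do suffice. The answer, $(d-1)t$, neither shrinks nor grows with $n$, and it equals the budget $t$ of [1] exactly in the plane.

### 1.1 Our contributions

Throughout, $d\ge2$, $t\ge1$ and $n>(d+1)t$. The last inequality is necessary for convex validity [5]. Put
$$N=n-(d-1)t,\qquad \delta=N\bmod 2,\qquad s^*=(d-1)t-\delta .$$

1. **A median in the safe area.** Every input admits weights in $[0,1]$, discarding total weight $(d-1)t$, for which a weighted geometric median lies in the safe area (Theorem 4.5). No amount below $s^*$ suffices, even approximately (Theorem 4.2).

2. **The threshold for agreement.** Measure error against the medians obtained by discarding up to $s\ge t$ whole inputs. For $n\ge(d+1)t+2$, convex validity allows a bounded ratio if and only if $s\ge s^*$ (Theorems 4.2 and 4.8). For $n=(d+1)t+1$ we decide every $s$ except $s=s^*$.

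3. **The budget $s=t$.** A bounded ratio is possible exactly when $d=2$, or when $d=3$, $t=1$ and $n$ is odd, apart from the single triple $(n,t,d)=(5,1,3)$, which we leave open. In the plane we achieve ratio
$$1+\min\Big\{\sqrt2,\ \frac{n-2t}{\sqrt{(n-t)(n-3t)}}\Big\}$$
for all $n>3t$, and prove a lower bound of $2$ for $t\ge2$. This improves both the planar ratio $2\sqrt2$ of [1] and its validity condition.

4. **Between hyperboxes and convex hulls.** For $d\ge3$ and $t\ge2$, validity along a set of directions allows a bounded ratio if and only if the set is finite (Theorem 4.10).

### 1.2 Organization

Section 2 recalls geometric medians and approximate agreement. Section 3 defines the approximation measure. Section 4 gives the lower bounds, followed by the positive results and the algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Aggregation rules

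Let $v_1,\dots,v_n\in\mathbb R^d$ be the inputs, counted with multiplicity. For $I\subseteq[n]$, write $\mathrm{Conv}(I)$ for the convex hull of $\{v_i:i\in I\}$, and let $F_I(x)=\sum_{i\in I}\|x-v_i\|$. Norms are Euclidean, and $B(c,r)$ is a closed ball.

**Definition 2.1 (Geometric median).** $\mathrm{Geo}(I)$ is a minimizer of $F_I$, with ties broken by any fixed rule. A *weighted median of loss $s$* is a minimizer of $\sum_i w_i\|x-v_i\|$ for some $w\in[0,1]^n$ with $\sum_i(1-w_i)=s$.

We use three standard facts.

- **(F1)** $\mathrm{Geo}(I)\in\mathrm{Conv}(I)$.
- **(F2)** If $x=\mathrm{Geo}(I)$, $W\subseteq I$, and $v_i\ne x$ for all $i\in W$, then $\big\|\sum_{i\in W}\frac{v_i-x}{\|v_i-x\|}\big\|\le|I|-|W|$. This follows from $0\in\partial F_I(x)$.
- **(F3)** If $u$ is a unit vector with $v=\|v\|u$, then $\|x-v\|-\|v\|\ge-\langle u,x\rangle$ for all $x$.

### 2.2 Multidimensional approximate agreement

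We use the synchronous model of [1]. Algorithms are deterministic and begin by broadcasting the inputs. A non-faulty node $i$ receives a *view* $M_i$ that contains all non-faulty inputs. Two non-faulty nodes never accept different vectors from the same sender. The outputs of non-faulty nodes must be pairwise within $\varepsilon$. *Convex validity* requires them to lie in the convex hull of the non-faulty inputs.

**Definition 2.2 (Safe area [5]).** The safe area is $K=\bigcap_{|I|=n-t}\mathrm{Conv}(I)$. The local safe area $K(i)$ is the same intersection over $I\subseteq M_i$.

Both sets are non-empty by Helly's theorem, and $K(i)$ lies in the convex hull of the non-faulty inputs. For $n>\max\{3,d+1\}\,t$ there is an approximate agreement algorithm with convex validity [5], and [6] gives one with faster contraction. We call any such algorithm ConvexAgree.

## 3 Model

### 3.1 Approximation with a discard budget

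Let $\mu^*$ be the geometric median of the non-faulty inputs, and let $M$ be the union of the non-faulty nodes' views.

**Definition 3.1.** For an integer $t\le s<n$, let
$$S_s=\{\mathrm{Geo}(I): I\subseteq M,\ |I|\ge n-s\},$$
and let $r_s$ be the radius of its minimum covering ball. Ratio $\alpha$ is *achievable with budget $s$* if, for every $\varepsilon>0$, some algorithm with convex validity keeps all non-faulty outputs within $\alpha r_s$ of $\mu^*$.

The radius $r_{\mathrm{cov}}$ of [1] uses only subsets of size exactly $n-t$. This is justified there by Lemma 3.2, which places $\mu^*$ in the convex hull of their medians and would give $r_{\mathrm{cov}}=r_t$. However, that lemma can fail when fewer than $t$ nodes are faulty. Take $t=1$ and the four non-faulty inputs $(\pm1,0)$, $(\pm5,-1)$. Every triple has an angle above $120^\circ$ at one of $(\pm1,0)$, which is therefore its median. The median of all four is the crossing point $(0,-1/6)$ of the diagonals.

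We therefore include the larger subsets, so that $\mu^*\in S_s$ always. Since $r_{\mathrm{cov}}\le r_t$, our lower bounds also hold for $r_{\mathrm{cov}}$. Our planar upper bounds hold for $r_{\mathrm{cov}}$ whenever $\mu^*$ lies in the covering ball of [1], in particular when exactly $t$ nodes are faulty (see Section 4.4).

The next lemma is the usual indistinguishability argument, as in [2].

**Lemma 3.2.** If ratio $\alpha$ is achievable with budget $s$, then for all inputs $v_1,\dots,v_n$ there is $y\in K$ such that $\|y-\mathrm{Geo}(I)\|\le\alpha r_s$ whenever $|I|=n-t$.

*Proof.* Let all nodes follow the protocol. Their outputs are pairwise within $\varepsilon$. For each $I$ of size $n-t$, this is also an execution in which the nodes outside $I$ are Byzantine. So the nodes in $I$ output points of $\mathrm{Conv}(I)\cap B(\mathrm{Geo}(I),\alpha r_s)$. Take a limit point of the outputs as $\varepsilon\to0$. ∎

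### 3.2 Corners of the safe area

A closed halfspace is *heavy* if it contains at least $n-t$ inputs. Every heavy halfspace contains $K$, and $K$ is an intersection of finitely many of them.

Let $P$ be any finite intersection of heavy halfspaces, and let $y\notin P$. Translate so that the point of $P$ nearest to $y$ is the origin. Then $y$ is in the normal cone of $P$ at the origin. By Carathéodory's theorem for cones,
$$y=\lambda_1\nu_1+\dots+\lambda_k\nu_k,\qquad\lambda_j>0,$$
where the $\nu_j$ are linearly independent and each $H_j=\{x:\langle\nu_j,x\rangle\le0\}$ is one of the halfspaces defining $P$.

**Definition 3.3 (Corner).** The *corner of $P$ facing $y$* is $C=\bigcap_j H_j$, and $k\le d$ is its *rank*. We write $C_j=\bigcap_{l\ne j}H_l$ and $e=y/\|y\|$. We write $\bar x$ for the orthogonal projection of $x$ onto the span of the $\nu_j$.

The corner $C$ contains at least $n-kt$ inputs, and each $C_j$ contains at least $n-(k-1)t$. Moreover $\langle e,x\rangle\le0$ on $C$, so $C$ misses every ball $B(y,r)$ with $r<\|y\|$.

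## 4 Theoretical analysis

### 4.1 Lower bounds

A small cluster holds the median in place if the pulls of the other inputs nearly cancel.

**Lemma 4.1.** Suppose that $k$ inputs have norm at most $1$, and that the other inputs are non-zero with unit vectors $v_i/\|v_i\|$ summing to $g$. If $s+\|g\|<k$, then every weighted median of loss at most $s$ has norm at most $2k/(k-s-\|g\|)$.

*Proof.* Let $x$ be such a median. Let $s_1$ and $s_2$ be the losses inside and outside the cluster. Use the triangle inequality on the cluster and (F3) on the rest:
$$
\begin{aligned}
0\ge\sum_iw_i\big(\|x-v_i\|-\|v_i\|\big)&\ge(k-s_1)(\|x\|-2)-(\|g\|+s_2)\|x\|\\
&\ge(k-s-\|g\|)\|x\|-2k. \qquad ∎
\end{aligned}
$$

**Theorem 4.2.** Let $0\le s<s^*$ be real. There is a constant $\Gamma$ with the following property. For every $D>0$ there are inputs for which all weighted medians of loss at most $s$ have norm at most $\Gamma$, while all points of $K$ have norm at least $D$. In particular, no finite ratio is achievable with a budget $s<s^*$.

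*Proof.* Let $e_1,\dots,e_d$ be the standard basis, and let $z=-D(e_1+\dots+e_{d-1})$. Place $t$ inputs at each of $e_1,\dots,e_{d-1}$. Split the other $N$ inputs as evenly as possible between $z+Le_d$ and $z-Le_d$.

The vectors $e_1-z,\dots,e_{d-1}-z,e_d$ form a basis. Use it as a coordinate system with origin $z$. For each $j<d$, all but $t$ inputs have $j$-th coordinate zero, and hence so does every point of $K$. Thus $K\subseteq z+\mathbb Re_d$, and the points of this line have norm at least $D$.

Apply Lemma 4.1 with $k=(d-1)t$. As $L\to\infty$ we have $\|g\|\to\delta$. So $k-s-\|g\|\ge(s^*-s)/2$ for large $L$, and $\Gamma=4k/(s^*-s)$ works. Finally, $r_s\le\Gamma$, so Lemma 3.2 forces $\alpha\ge(D-\Gamma)/\Gamma$ for every $D$. ∎

**Theorem 4.3.** For $d=2$ and $t\ge2$, no ratio below $2$ is achievable with budget $t$.

*Proof.* Choose $h\in\{1,2\}$ so that $n-t-h$ is even. Place $h$ inputs at $0$ and $t$ inputs at $e_2$. Split the remaining *far* inputs equally between $\pm Le_1$. Then $K$ lies on the first axis.

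By Lemma 4.1 with $k=t+h$ and $g=0$, the set $S_t$ is bounded independently of $L$. So, as $L\to\infty$, the unit vectors from points of $S_t$ to the far inputs are $\pm e_1+o(1)$.

Let $I$ omit at most $t$ inputs, $\ell$ of them far. Suppose it keeps $a$ copies of $0$ and $b$ copies of $e_2$. Then $a+b\ge\ell+h$ and $a\le h$. Hence $b\ge\ell$, strictly if $a=0$, and so $a^2+b^2\ge\ell^2+1$.

Suppose $x=\mathrm{Geo}(I)\notin\{0,e_2\}$, and let $u,u'$ be the unit vectors from $x$ to $0$ and $e_2$. The gradient of $F_I$ vanishes at $x$, so $\|au+bu'\|\le\ell+o(1)$. For large $L$ this forces $\langle u,u'\rangle<0$. Therefore $S_t$ lies in the disk with diameter $[0,e_2]$, and $r_t\le1/2$.

Now let $I$ consist of the far inputs and $h$ copies of $e_2$, so that $|I|=n-t$. The far inputs exert a total pull of $o(1)$, so $\mathrm{Geo}(I)=e_2$ for large $L$. This point has distance at least $1$ from $K$, and Lemma 3.2 gives $\alpha\ge2$. ∎

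### 4.2 A weighted median in the safe area

A corner can exclude $dt$ inputs. We get by with discarding $(d-1)t$ because one of its constraints can be ignored: an input that violates only this constraint pulls outward no harder than any input in the corner pulls inward.

**Lemma 4.4.** The halfspaces of a corner facing $y$ can be numbered so that the following hold.

(a) For some $\sigma>0$, we have $\langle e,x\rangle\le-\sigma\|\bar x\|$ on $C$ and $\langle e,x\rangle\le\sigma\|\bar x\|$ on $C_1$.

(b) Suppose that $B=B(y,r)$ meets $C_1$, where $r<R=\|y\|$. Put $\gamma=\sqrt{1-r^2/R^2}$, and let $Q$ be the convex cone $\{x:\langle-e,x\rangle\ge\gamma\|x\|\}$. Then for all $v\in C$ and $x\in B$, the vectors $\bar v$, $-\bar x$ and $\bar v-\bar x$ lie in $Q$, and the last two are non-zero.

*Proof.* Replacing $x$ by $\bar x$ changes neither $\langle e,x\rangle$ nor membership in any $H_j$, and it maps $B$ into itself. So we may work in the span of the $\nu_j$.

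(a) Let $b_j$ be the unit vector with $\langle\nu_j,b_j\rangle<0$ and $\langle\nu_l,b_j\rangle=0$ for $l\ne j$. The $b_j$ form a basis, and $\sum_l\xi_lb_l\in H_j$ if and only if $\xi_j\ge0$. Each number $-\langle e,b_j\rangle$ is positive. Let $\sigma$ be the smallest, and number the halfspaces so that it is attained at $j=1$.

For $x=\sum\xi_jb_j\in C$ we get $\langle e,x\rangle\le-\sigma\sum\xi_j\le-\sigma\|x\|$. Any $x\in C_1$ can be written as $x=x'-\xi b_1$ with $x'\in C$ and $\xi\ge0$. Then $\langle e,x\rangle\le\sigma(\xi-\|x'\|)\le\sigma\|x\|$.

(b) Every $x\in B$ makes an angle of at most $\arcsin(r/R)$ with $e$. Thus $\langle e,x\rangle\ge\gamma\|x\|>0$, and $-x\in Q$. Applying (a) to a point of $B\cap C_1$ gives $\sigma\ge\gamma$, so $C\subseteq Q$. Finally, $Q$ is closed under addition, and $\langle-e,v-x\rangle>0$. ∎

**Theorem 4.5.** The safe area contains a weighted median of loss $(d-1)t$.

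*Proof.* Let $\Pi$ be the nearest-point projection onto $K$.

**Projection does not increase every objective.** We claim that for every $y$ there is a set $I$ of size $N$ with $F_I(\Pi y)\le F_I(y)$. Assume $y\notin K$, and take the corner of $K$ facing $y$, so that $\Pi y=0$.

If the rank is less than $d$, then $C$ contains $N$ inputs. Each satisfies $\langle y,v_i\rangle\le0$, and hence $\|v_i\|\le\|y-v_i\|$.

If the rank is $d$, then $\bar x=x$ for all $x$. Choose a set $I$ of $N$ inputs in $C_1$, at least $n-dt=N-t$ of which lie in $C$. Write $v_i=\|v_i\|u_i$, taking for $u_i$ any unit vector of $C$ if $v_i=0$. By (F3) and Lemma 4.4(a),
$$F_I(y)-F_I(0)\ge-\|y\|\sum_{i\in I}\langle e,u_i\rangle\ge\|y\|\,\sigma\,\big((n-dt)-t\big)>0 .$$

**A fixed point.** For $x\in K$, define the convex set
$$Y(x)=\{y\in\mathbb R^d:F_I(y)<F_I(x)\text{ for all }|I|=N\}.$$
Suppose that every $Y(x)$ is non-empty. Then the relatively open sets $O_y=\{x\in K:y\in Y(x)\}$ cover $K$. Take a finite subcover $O_{y_1},\dots,O_{y_m}$ and a subordinate partition of unity $\varphi_1,\dots,\varphi_m$. The map $y(x)=\sum_l\varphi_l(x)y_l$ is continuous, and $y(x)\in Y(x)$ by convexity. By Brouwer's theorem, some $x\in K$ satisfies $x=\Pi y(x)$. This contradicts the claim. Hence $Y(x)=\emptyset$ for some $x\in K$.

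**The weights.** If finitely many convex functions on $\mathbb R^d$ are nowhere simultaneously negative, then some convex combination of them is non-negative everywhere [12]. Apply this to the functions $F_I(\cdot)-F_I(x)$. It follows that $x$ minimizes a convex combination $\sum_I\lambda_IF_I$. The weights $w_i=\sum_{I\ni i}\lambda_I$ lie in $[0,1]$ and sum to $N$. ∎

### 4.3 Unweighted medians

The weights in Theorem 4.5 may be fractional, so the medians of Definition 3.1 need a separate argument. For $0\le q<n-dt$, put
$$\rho_q=\Big(1-\frac{q^2}{(n-dt)^2}\Big)^{-1/2}.$$
Note that $\rho_t\le2/\sqrt3$ in every dimension once $n\ge(d+2)t$.

**Lemma 4.6.** Suppose that $B=B(c,r)$ meets every intersection of at most $d-1$ heavy halfspaces. Suppose also that it contains $\mathrm{Geo}(I)$ whenever $|I|=n-dt+q$, where $0\le q\le dt$ and $q<n-dt$. Then $\mathrm{dist}(c,K)\le\rho_q r$.

*Proof.* Assume $R=\mathrm{dist}(c,K)>r$, and take the corner of $K$ facing $c$. It misses $B$, so its rank is $d$. The ball meets $C_1$, so Lemma 4.4(b) applies.

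Choose a set $W$ of $n-dt$ inputs in $C$, and add $q$ other inputs to form $I$. Then $x=\mathrm{Geo}(I)\in B$. For $i\in W$, the unit vector from $x$ to $v_i$ has inner product at least $\gamma$ with $-e$. By (F2), $(n-dt)\gamma\le q$, which rearranges to $R\le\rho_qr$. ∎

**Theorem 4.7.** Let $B=B(c,r)$ be a ball.

(i) If $B$ contains $\mathrm{Geo}(I)$ whenever $|I|=N$, then $\mathrm{dist}(c,K)\le\rho_tr$.

(ii) If in addition $d=2$, then $\mathrm{dist}(c,K)\le\sqrt2\,r$.

(iii) Let $N$ be odd and $n\ge(d+1)t+2$. If $B$ contains $\mathrm{Geo}(I)$ whenever $|I|=N+1$, then $\mathrm{dist}(c,K)\le2\rho_{t+1}r$.

*Proof.* **(i) The general bound.** Any $d-1$ heavy halfspaces share $N$ inputs. By (F1), they also share the median of these inputs, which lies in $B$. Apply Lemma 4.6 with $q=t$.

**(ii) The plane.** Suppose $R=\mathrm{dist}(c,K)>\sqrt2\,r$. As in Lemma 4.6, the corner of $K$ facing $c$ has rank $2$, and Lemma 4.4(b) applies with $\gamma>1/\sqrt2$. Choose orthonormal coordinates in which $-e=(1,1)/\sqrt2$.

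Then $B$ lies in the open negative quadrant, and $C$ is a sector of polar angles $[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2<\pi/2$. The two heavy halfplanes defining $C$ are $H$, with angles $[\theta_1,\theta_1+\pi]$, and $H'$, with angles $[\theta_2-\pi,\theta_2]$. Define unit vectors $u_i$ as in Theorem 4.5.

Let $W$ be the set of all inputs in $C$, and let $q=n-t-|W|$. Since $|W|\ge n-2t$, we have $q\le t<|W|$. Since $C$ misses $B$, (F1) gives $q\ge1$. Choose inputs $a_1,\dots,a_q$ in $H\setminus C$ and $a'_1,\dots,a'_q$ in $H'\setminus C$. For $0\le l\le q$, put
$$I_l=W\cup\{a'_1,\dots,a'_l,a_{l+1},\dots,a_q\},\qquad g_l=\sum_{i\in I_l}u_i .$$
The median $x$ of $I_l$ lies in $B$, and (F3) gives $0\ge F_{I_l}(x)-F_{I_l}(0)\ge-\langle g_l,x\rangle$. Hence **no $g_l$ has two positive coordinates**.

The second coordinate of a unit vector is at least $\sin\theta_1$ on $C$ and at least $-\sin\theta_1$ on $H$. So $g_0[2]>0$, and therefore $g_0[1]\le0$. The first coordinate of a unit vector is at least $\cos\theta_2$ on $C$ and at least $-\cos\theta_2$ on $H'$. So $g_q[1]>0$.

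Let $l\ge1$ be the first index with $g_l[1]>0$. Then $g_{l-1}[1]\le0$ and $g_l[2]\le0$. The vector $\tau=\sum_{i\in I_{l-1}\cap I_l}u_i$ differs from each of $g_{l-1}$ and $g_l$ by a unit vector. Thus $\tau[1]\le1$ and $\tau[2]\le1$.

Let $z$ be the unit bisector of $C$. Its coordinates are positive, so $\langle z,\tau\rangle\le z[1]+z[2]\le\sqrt2$. On the other hand, put $\beta=(\theta_2-\theta_1)/2<\pi/4$. Unit vectors have inner product with $z$ at least $\cos\beta$ on $C$, and at least $-\cos\beta$ on $H\cup H'$. Therefore
$$\langle z,\tau\rangle\ge\big(|W|-(q-1)\big)\cos\beta\ge2\cos\beta>\sqrt2,$$
a contradiction.

**(iii) Odd $N$.** We show that $B(c,2r)$ meets every intersection $P$ of at most $d-1$ heavy halfspaces. Lemma 4.6, applied to this ball with $q=t+1$, then gives the bound.

Suppose $\mathrm{dist}(c,P)>2r$, and take the corner of $P$ facing $c$. It misses $B$, so by (F1) it contains at most $N$ inputs. Hence its rank is $d-1$, and the set $W$ of inputs in it has size exactly $N$. The set $C_1$ contains at least $N+t$ inputs. Add one of them to $W$, and let $x$ be the median of the resulting $N+1$ inputs. Then $x\in B\cap C_1$, so Lemma 4.4(b) applies with $\gamma>\cos30^\circ$.

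For $i\in W$, let $u_i$ now be the unit vector from $x$ to $v_i$. The projections $\bar u_i$ are non-zero and make pairwise angles below $60^\circ$. Thus
$$\langle\bar u_i,\bar u_j\rangle\ge\tfrac12\|\bar u_i\|\|\bar u_j\|>0.$$
Let $h_i\in(-1,1)$ be the coordinate of $u_i$ along the line orthogonal to all $\nu_j$. Let $m\in W$ have the middle value of $h_i$, and orient the line so that $h_m\ge0$.

Split the other $N-1\ge2$ indices into pairs $(i,j)$ with $h_i\ge h_m\ge h_j$. For each pair we have $\|\bar u_m\|\ge\|\bar u_i\|$, and so
$$
\begin{aligned}
\langle u_m,u_i+u_j\rangle&>\tfrac12\|\bar u_i\|^2-h_m(1-h_i)\\
&\ge\tfrac12(1-h_i^2)-h_i(1-h_i)=\tfrac12(1-h_i)^2\ge0 .
\end{aligned}
$$
Summing over the pairs gives $\langle u_m,\sum_{i\in W}u_i\rangle>1$. But (F2) says that $\|\sum_{i\in W}u_i\|\le1$. ∎

### 4.4 The agreement algorithm

As in the centroid algorithm of [2], we place one preprocessing step before ConvexAgree. A node does not know the global covering ball. It therefore picks a point that works for all balls containing the medians it sees.

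> **Algorithm 1** (budget $s$, parameter $\rho\ge1$; code for node $i$)
>
> 1. Broadcast $v_i$ and receive the view $M_i$.
> 2. Compute $K(i)$ and $S(i)=\{\mathrm{Geo}(I):I\subseteq M_i,\ |I|\ge n-s\}$.
> 3. Choose $p_i\in K(i)$ such that $\|p_i-c\|\le\rho\max_{x\in S(i)}\|x-c\|$ for all $c\in\mathbb R^d$.
> 4. Run ConvexAgree with input $p_i$ and return its output.

**Theorem 4.8.** Algorithm 1 satisfies convex validity and achieves ratio $1+\rho$ with budget $s\ge t$ in each of the following cases:

(i) $s\ge(d-1)t$ and $\rho=\rho_t$;

(ii) $d=2$ and $\rho=\sqrt2$;

(iii) $N$ is odd, $n\ge(d+1)t+2$, $s=(d-1)t-1$ and $\rho=2\rho_{t+1}$.

*Proof.* **Local views.** We first show that for every $c$,
$$\mathrm{dist}(c,K(i))\le\rho\max_{x\in S(i)}\|x-c\|.\tag{1}$$
Let $m=|M_i|=n-t+t'$, where $0\le t'\le t$. If $t'=0$, then (1) follows from (F1). Otherwise $K(i)$ is the safe area for the parameters $(m,t')$, and $m-dt'\ge n-dt>t'$. So Theorem 4.7(i) and (ii) apply to $M_i$, with constants no larger than those for $(n,t)$. They use subsets of size $n-t-(d-2)t'$.

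In cases (i) and (ii), this size is at least $n-s$, which proves (1). In case (iii), the condition $s\ge t$ forces $d\ge3$, so the size is at least $n-s$ whenever $t'<t$. For $t'=t$ we use Theorem 4.7(iii).

**Step 3 is feasible.** Define
$$\phi(p,c)=\min_{x\in S(i)}\big(\|p-c\|^2-\rho^2\|x-c\|^2\big).$$
This function is continuous and convex in $p$. Since $\rho\ge1$, it is concave in $c$. The set $K(i)$ is compact and convex, so the minimax theorem [14] and (1) give
$$\min_{p\in K(i)}\sup_c\phi(p,c)=\sup_c\min_{p\in K(i)}\phi(p,c)\le0 .$$

**Validity and approximation ratio.** Let $B(c,r_s)$ be the covering ball of $S_s$. Since $S(i)\subseteq S_s$, every non-faulty $p_i$ lies in $B(c,\rho r_s)$. It also lies in the convex hull of the non-faulty inputs. Both sets are convex, so they contain the outputs of ConvexAgree. Finally, $\|\mu^*-c\|\le r_s$. ∎

**Corollary 4.9.** Let $(n,t,d)\ne(5,1,3)$. A finite ratio is achievable with budget $t$ if and only if $d=2$, or $d=3$, $t=1$ and $n$ is odd. For $d=2$, ratio $1+\min\{\sqrt2,\rho_t\}=2+O(t^2/n^2)$ is achievable.

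*Proof.* Theorem 4.8 gives the positive cases. In all other cases $(d-2)t>\delta$, that is, $t<s^*$, and Theorem 4.2 applies. ∎

In the plane, the proof of (1) uses only subsets of size exactly $n-t$. If $S(i)$ is restricted to these, the outputs lie within $\rho\,r_{\mathrm{cov}}$ of the center of the covering ball of [1]. This proves the claim in Section 3.1.

The enumeration of subsets can also be avoided. Node $i$ may compute a single $x\in S(i)$ and let $p_i$ be its projection onto $K(i)$. With $c$ the center of the covering ball, (1) gives a point $y\in K(i)$ with $\|y-c\|\le\rho r_s$. Since $\langle x-p_i,y-p_i\rangle\le0$, the point $p_i$ lies in the ball with diameter $[x,y]$. By the Cauchy–Schwarz inequality and the parallelogram law,
$$\|p_i-c\|\le\Big\|\frac{x+y}2-c\Big\|+\Big\|\frac{x-y}2\Big\|\le\sqrt{\|x-c\|^2+\|y-c\|^2}\le\sqrt{1+\rho^2}\;r_s .$$
In the plane, one median and one projection per node thus give ratio $1+\sqrt3$, which is still below $2\sqrt2$.

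### 4.5 Between hyperboxes and convex hulls

Let $U=-U$ be a set of unit vectors. An output $y$ is *$U$-valid* if, for every $u\in U$, we have $\langle u,y\rangle\le\langle u,v_i\rangle$ for some non-faulty $i$. The coordinate directions give box validity, and the whole sphere gives convex validity.

**Theorem 4.10.** Let $d\ge3$ and $t\ge2$. With $U$-validity in place of convex validity, a finite ratio is achievable with budget $t$ if and only if $U$ is finite.

*Proof.* **Infinite $U$.** There are linearly independent $u,u'\in U$ with $\|u-u'\|$ arbitrarily small. Choose $z$ with $\langle u,z\rangle=1$ and $\langle u',z\rangle=-1$, and a unit vector $b$ orthogonal to $u$ and $u'$. Place $t$ inputs at $u$ and $t$ at $-u'$. Split the rest as evenly as possible between $z\pm Lb$. For large $L$, Lemma 4.1 applies with $k=2t$ and $\|g\|\le3/2$. It gives $S_t\subseteq B(0,16)$.

The proof of Lemma 3.2 yields a point $y$ that is $U$-valid for every choice of $n-t$ non-faulty nodes and has $\|y\|\le16(1+\alpha)$. There are $n-t$ inputs on the hyperplane $\langle u,\cdot\rangle=1$, so $\langle u,y\rangle=1$. Likewise $\langle u',y\rangle=-1$. Hence $\|y\|\ge2/\|u-u'\|$, and no finite $\alpha$ works.

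**Finite $U$.** Hoffman's bound [15] gives a constant $H_U$ with the following property. If a system $\langle u,x\rangle\le\beta_u$ $(u\in U)$ is feasible, then any point violating each inequality by at most $\eta$ is within $H_U\eta$ of a solution.

Node $i$ takes $\beta_u=\min_I\max_{j\in I}\langle u,v_j\rangle$, where $I$ ranges over the subsets of $M_i$ of size $n-t$. All solutions are $U$-valid, and they include $K(i)$. By (F1), each inequality is satisfied by some point of $S(i)$. So any $x\in S(i)$ violates it by at most $2r_t$. The solution nearest to $x$ is therefore within $(2+2H_U)r_t$ of $\mu^*$. The nodes run ConvexAgree on these solutions, which preserves both guarantees. ∎

In particular, for $d\ge3$ and $t\ge2$, requiring convex validity for just one pair of coordinates already makes the ratio unbounded.

## 5 Related work

**Approximation under validity conditions.** The covering-ball measure is due to Cambus and Melnyk [2], who introduced it for the mean. The tight ratio $2d$ under convex validity is established in [2, 3]. The closest work is [1], which transfers the measure to the geometric median. Collapsing the safe area with groups of $t$ equal vectors is an idea from [1, 2]. Theorem 4.2 collapses it onto a line along which the remaining inputs cancel, and this removes the restriction on $n$.

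**Relaxed validity.** Xiang and Vaidya [8] study validity in coordinate projections. Cambus et al. [4] introduce validity with respect to the minimum enclosing ball of the non-faulty inputs. They show that the geometric median satisfies a relaxation of it but violates convex validity. Milentijević and Schmid [7] achieve relaxed ball validity in approximate agreement for $n>3t$, and they too use subsets of size at least $n-t$. These guarantees scale with the spread of the inputs, which can be arbitrarily larger than the spread of the subset medians.

**Geometric medians and depth.** Pillutla et al. [9] use the geometric median for federated learning. Lemma 4.1 is a variant of the classical breakdown argument [11], and the last step of Lemma 4.6 follows an argument of Minsker [10]. The safe area is the set of points of Tukey depth greater than $t$. For the largest admissible $t$, Theorem 4.5 therefore produces a centerpoint that is a weighted median of loss $(d-1)t$. For four points in the plane, the median is known to be the Radon point [16]. We know of no earlier result of this kind for general $n$, $t$ and $d$.

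**Tools.** The partition-of-unity step in Theorem 4.5 is Browder's [13]. The pairing in Theorem 4.7(iii) adapts the classical fact that an odd number of unit vectors in a halfplane have a sum of length at least one; see [17].

## 6 Conclusion

Up to one vector, $(d-1)t$ inputs must be discarded to bring the geometric median to the safe area. For $t\ge2$, this makes the plane the only dimension above one in which the budget $t$ allows both convex validity and a bounded ratio.

Three points remain open. We have not decided the budget $(d-1)t-1$ when $n=(d+1)t+1$, which includes the triple $(5,1,3)$. For odd $N$, the optimal loss in Theorem 4.5 is only known to lie between $(d-1)t-1$ and $(d-1)t$. Finally, $\rho_t$ is of order $\sqrt t$ when $n=(d+1)t+1$, and we have replaced it by an absolute constant only in the plane.

## References

[1] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Approximate agreement algorithms for Byzantine collaborative learning. arXiv:2504.01504, 2025.

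[2] M. Cambus, D. Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741.

[3] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Centroid approximation for Byzantine-tolerant federated learning. arXiv:2506.15264, 2025.

[4] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.

[5] H. Mendes, M. Herlihy, N. Vaidya, V. K. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing* 28, 2015.

[6] D. Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490, 2026.

[7] T. Milentijević, S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

[8] Z. Xiang, N. H. Vaidya. Relaxed Byzantine vector consensus. *OPODIS*, 2016.

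[9] K. Pillutla, S. M. Kakade, Z. Harchaoui. Robust aggregation for federated learning. *IEEE Transactions on Signal Processing* 70, 2022.

[10] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli* 21, 2015.

[11] H. P. Lopuhaä, P. J. Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics* 19, 1991.

[12] K. Fan, I. Glicksberg, A. J. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the AMS* 8, 1957.

[13] F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen* 177, 1968.

[14] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8, 1958.

[15] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.

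[16] F. Plastria. Four-point Fermat location problems revisited. *IMA Journal of Management Mathematics* 17, 2006.

[17] K. J. Swanepoel. Balancing unit vectors. *Journal of Combinatorial Theory, Series A* 89, 2000.
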